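\documentclass[a4paper,10pt,number]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[total={17cm, 25.7cm}]{geometry}
\usepackage{mathtools, amssymb, braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{notation}[theorem]{Notation}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\val}{val}

\begin{document}
\begin{frontmatter}
\title{The Worst-Case Size of Reduced Linear Programmes for the Ollivier Curvature in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The Ollivier curvature of an edge in an unweighted graph is determined by the degrees of its endpoints together with its core, the subgraph spanned by the cycles of length at most $5$ through the edge. Kelly (2019) has reduced its evaluation to linear programmes whose constraints depend only on the core and whose objective is affine in the reciprocal degrees. We determine, up to a constant factor, how far a reduction of this form can be taken if it is to hold for all values of the degrees. For cores containing at most $n$ neighbours of each endpoint, $\Theta(n^{1/3}/\sqrt{\log n})$ inequalities are sufficient and, in the worst case, necessary. If an additive error $\varepsilon$ is allowed, the answer is $\Theta(h/\sqrt{\log h})$ as $h=\min(n^{1/3},\varepsilon^{-1/4})$ grows. The lower bound already holds for bipartite graphs and for graphs of girth $5$. The upper bound concerns the size of the programme, not the time needed to find it, and rests on a new result about extended formulations: every convex lattice polygon in an axis-parallel box of area $A\geq 2$ is a projection of a polytope with $O(A^{1/6}/\sqrt{\log A})$ facets. In particular, the counting bound of Fiorini, Rothvo\ss{} and Tiwary for lattice polygons is sharp, logarithm included.
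\end{abstract}
\end{frontmatter}

\section{Introduction}
The Ollivier curvature \cite{Ollivier} of an edge $uv$ measures how cheaply one step of a random walk from $u$ can be transported onto one step of a random walk from $v$. It is sensitive to the triangles, squares and pentagons through the edge, which makes it a useful measure of clustering \cite{JostLiu}, but it is defined by an optimisation problem. Much work has therefore gone into solving as much of this problem as possible in advance. Bhattacharya and Mukherjee \cite{BM} proposed closed expressions for bipartite graphs and for graphs of girth at least $5$. Kelly \cite{Kelly} found counterexamples to both and replaced them by \textit{reduced linear programmes}, which apply to any graph. These separate the two ingredients of the curvature: the short cycles through the edge, which we call its \textit{core}, supply the constraints, while the degrees $d_u$ and $d_v$ enter only the objective, which is affine in $1/d_u$ and $1/d_v$. Since the core may contain an arbitrary graph, Kelly argued heuristically that the difficulty of these programmes cannot be removed.

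In this paper we ask how small a programme of this form can be made. Suppose that the core contains at most $n$ neighbours of each endpoint. Kelly's programmes have inequalities for every edge of the core, so they can have of order $n^2$ inequalities even in bipartite graphs. Later formulations include optimal assignments for equal degrees \cite{DGM,Hehl} and a minimum cut in a network of size linear in the local adjacency lists \cite{Micaletto}. The lower bounds known to us, namely the query bounds of Ref. \cite{DGM} and the reduction from bipartite matching in Ref. \cite{Micaletto}, concern algorithms and do not restrict the size of a programme. Let $\Lambda(n,\varepsilon)$ be the number of inequalities needed, for the worst such core, by a programme of Kelly's form that gives the curvature to within $\varepsilon\geq 0$ for all values of the degrees. We prove that
\begin{align}\label{equation: Main}
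\Lambda(n,\varepsilon)=\Theta\left(\frac{h}{\sqrt{\log h}}\right), && h\coloneqq \min\left(n^{1/3},\varepsilon^{-1/4}\right),
\end{align}
whenever $h$ exceeds an absolute constant. Thus exact programmes can be reduced to $O(n^{1/3}/\sqrt{\log n})$ inequalities, and in general no further. The lower bound is proved in section \ref{section: Lower}, for both of the classes considered by Bhattacharya and Mukherjee, and the upper bound in section \ref{section: Upper}. It is essential that one feasible region serves many degrees, since for fixed degrees the curvature is a single number. We make no claim about running times, because our construction begins by solving the original programme parametrically.

The problem turns out to be one about polygons. The \textit{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that maps affinely onto $P$. Shitov \cite{Shitov} proved that $\xc(P)=O(k^{2/3})$ for every convex $k$-gon. Kwan, Sauermann and Zhao \cite{KSZ} obtained $O(\sqrt{k})$ for polygons inscribed in a circle, and Black, Hertrich, Kober and Loho \cite{BHKL} obtained $O(\sqrt k)$ for all polygons when a difference of two programmes is allowed. The polygons that arise from cores have integer vertices in a square of side $2n$, and so have $k=O(n^{2/3})$ vertices \cite{Jarnik}. Shitov's theorem would therefore give $\Lambda(n,0)=O(n^{4/9})$. No estimate in terms of $k$ alone can give equation \ref{equation: Main}, because generic $k$-gons have extension complexity at least $\sqrt{2k}$, as shown by Fiorini, Rothvo\ss{} and Tiwary \cite{FRT}. The same authors showed by counting that some $k$-gons with vertices in a $2k\times 4k^2$ grid have extension complexity $\Omega(\sqrt{k/\log k})$. We show that this is the true order for that grid: lattice polygons admit a saving below the square root.

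Our lower bound adapts the rounding argument of Refs. \cite{Rothvoss,FRT}. In the upper bound, the device of letting well-separated arcs of a polygon share their auxiliary variables comes from Refs. \cite{Shitov,KSZ}. The new ingredient is lemma \ref{lemma: Universal}, which replaces the shared simplex of those works by a polytope with logarithmically fewer facets. It tabulates all possible short arcs once, in the spirit of Lupanov's method of circuit synthesis \cite{Lupanov}.

The following conventions apply throughout.
\begin{notation}
Graphs are simple, connected, locally finite and unweighted. Given an edge $uv$ of a graph $G$ and $w\in\set{u,v}$, we write $N(w)$ for the set of neighbours of $w$, $d_w\coloneqq|N(w)|$ and $m_w\coloneqq 1/d_w$.
\begin{enumerate}
\item The \textit{core} $H$ of $uv$ is the subgraph induced by $u$, $v$ and the vertices of all cycles of length at most $5$ through $uv$, with $u$ and $v$ marked. We put $R\coloneqq H-\set{u,v}$. (The set $R$ of Ref. \cite{Kelly} may contain further vertices, which lemma \ref{lemma: Core} shows to be unnecessary.)
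\item $N_H(w)$ is the set of neighbours of $w$ in $H$ and $c_w\coloneqq|N_H(w)|$. The \textit{breadth} of $H$ is $\max(c_u,c_v)$. Every pair of degrees $d_u\geq c_u$, $d_v\geq c_v$ occurs with the core $H$, since we may attach leaves to $u$ and $v$.
\item The \textit{size} of a linear system is its number of inequalities. As usual, equations are not counted, since they can be eliminated by substitution.
\end{enumerate}
We write $\alpha\lor\beta\coloneqq\max(\alpha,\beta)$ and $\alpha\land\beta\coloneqq\min(\alpha,\beta)$, and read $0^{-1/4}$ as $\infty$. Polygons are convex and may degenerate to segments or points. Logarithms are natural unless a base is shown, and all implied constants are absolute.
\end{notation}

\section{Kelly's Reduction and its Limitations}\label{section: Lower}
For the uniform random walk, the Ollivier curvature of an edge is $\kappa(u,v)\coloneqq 1-W(u,v)$, where the \textit{Wasserstein distance} $W(u,v)$ is the least cost of transporting the uniform measure on $N(u)$ to the uniform measure on $N(v)$ in the graph metric. By Kantorovich duality \cite{Villani},
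\begin{align}\label{equation: Dual}
W(u,v)=\max_x\left(m_u\sum_{a\in N(u)}x(a)-m_v\sum_{b\in N(v)}x(b)\right),
\end{align}
where $x$ ranges over the real functions on the vertices that change by at most $1$ along each edge. The constraint matrix is totally unimodular, so we may take $x$ to be integral with $x(u)=0$ \cite{BM,Schrijver}.

We first record the form of Kelly's reduction that we shall use. A \textit{potential} on a core $H$ is an integer function $x$ on its vertices that vanishes at $u$ and changes by at most $1$ along each edge of $H$. Each potential gives two integers
\begin{align}
X(x)\coloneqq\sum_{a\in N_H(u)}(1-x(a))\in[0,2c_u], && Y(x)\coloneqq\sum_{b\in N_H(v)}(1+x(b)-x(v))\in[0,2c_v].
\end{align}
\begin{lemma}\label{lemma: Core}
If $uv$ has core $H$, then
\begin{align}\label{equation: Core}
W(u,v)=\max_x\big(2-x(v)-m_uX(x)-m_vY(x)\big),
\end{align}
where $x$ ranges over the potentials on $H$.
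\end{lemma}
\begin{proof}
Let $H^+$ consist of $H$ and all edges of $G$ at $u$ or $v$. Common neighbours of $u$ and $v$ lie in $H$, so the vertices of $H^+$ outside $H$ are leaves. We claim that $a\in N(u)$ and $b\in N(v)$ have the same distance in $H^+$ as in $G$. If $a=v$ or $b=u$, they are adjacent in both graphs. Otherwise $H^+$ contains the walk $auvb$, so it suffices to consider paths of length $1$ or $2$ from $a$ to $b$. If such a path passes through $u$ or $v$, it lies in $H^+$. If not, it closes up with $auvb$ to a cycle of length at most $5$, and so lies in $H$. This proves the claim.

Transport costs depend only on these distances, so we may evaluate equation \ref{equation: Dual} in $H^+$. Given a potential $x$ on $H$, it is optimal to assign $1$ to the $d_u-c_u$ added leaves at $u$ and $x(v)-1$ to the $d_v-c_v$ added leaves at $v$. The two terms of equation \ref{equation: Dual} then contribute $1-m_uX(x)$ and $1-x(v)-m_vY(x)$ respectively.
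\end{proof}
We write $W_H(d_u,d_v)$ for the quantity in equation \ref{equation: Core}; it lies in $[0,3]$.
\begin{notation}
A \textit{reduced programme} for a core $H$ consists of a linear system, with feasible region $Q$, and three affine functions $g_0,g_1,g_2$ on $Q$. Its coefficients are arbitrary real numbers, which may depend on $H$ in any way but do not depend on the degrees. Its value is
\begin{align}
\val(d_u,d_v)\coloneqq\max_{\mathbf{x}\in Q}\big(g_0(\mathbf{x})+m_ug_1(\mathbf{x})+m_vg_2(\mathbf{x})\big).
\end{align}
It has \textit{error at most} $\varepsilon$ if $|\val-W_H|\leq\varepsilon$ for all integers $d_u\geq c_u$ and $d_v\geq c_v$. We let $\Lambda(n,\varepsilon)$ be the least $r$ such that every core of breadth at most $n$ has a reduced programme of size at most $r$ and error at most $\varepsilon$.
\end{notation}
Ref. \cite{Kelly} expresses $W(u,v)$ as a maximum of three terms, each a sum of an affine function of $(m_u,m_v)$ and values of bounded programmes. Such a family amounts to one reduced programme of the same total size, up to an additive constant. For a sum we take the product of the feasible regions. For a maximum we use the construction of Balas \cite{Balas}: given nonempty polytopes $\set{\mathbf{x}_i:A_i\mathbf{x}_i\leq\mathbf{b}_i}$, the convex hull of any affine images of them is an affine image of the polytope $A_i\mathbf{x}_i\leq\tau_i\mathbf{b}_i$, $\tau_i\geq0$, $\sum_i\tau_i=1$. In particular
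\begin{align}\label{equation: Balas}
\xc\big(\conv(P_1\cup\dots\cup P_j)\big)\leq \sum_{i=1}^j\big(\xc(P_i)+1\big).
\end{align}

We now describe the cores that resist reduction. For a positive integer $k$, let $F_k$ be the set of coprime pairs $(p,q)$ with $k\leq p,q\leq 2k$, so that $|F_k|=(6/\pi^2+o(1))k^2$. Let $S\subseteq F_k$ be nonempty, and list its elements $(p_i,q_i)$ in decreasing order of $p_i/q_i$. Start from an edge $uv$, and for each $i$ add a set $U_i$ of $p_i$ new neighbours of $u$ and a set $V_i$ of $q_i$ new neighbours of $v$. The graph $H_S$ is obtained by joining every vertex of $U_j$ to every vertex of $V_i$ whenever $i\leq j$. The graph $H_S'$ is obtained by subdividing each of these joining edges once.

Each graph is the core of its edge $uv$, has connected $R$, and has breadth at most $1+2k(k+1)^2\leq 9k^3$. Moreover $H_S$ is bipartite and $H_S'$ has girth $5$, and attaching leaves preserves these properties.
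\begin{proposition}\label{proposition: Example}
Let $(H,\omega)$ be $(H_S,2)$ or $(H_S',1)$. If $d_u,d_v\geq 20k^3$, then
\begin{align}\label{equation: Example}
W_H(d_u,d_v)=3-2m_u-2m_v-\omega\sum_{(p,q)\in S}(pm_u)\land(qm_v).
\end{align}
\end{proposition}
\begin{proof}
The right-hand side is at least $3-(4+16k^3)/(20k^3)\geq 2$, whereas potentials with $x(v)\geq0$ give at most $2$ in equation \ref{equation: Core}. It is thus enough to maximise over potentials with $x(v)=-1$. The vertex $v$ then contributes $2$ to $X$, and $u$ contributes $2$ to $Y$.

If $a\in U_i$ and $b\in V_i$, then $x(a)-x(b)\leq 3-\omega$. Hence the nonnegative contributions $1-x(a)$ and $2+x(b)$ have sum at least $\omega$. Choosing $a$ and $b$ with the least contributions, we see that $U_i\cup V_i$ contributes at least $\omega\big((p_im_u)\land(q_im_v)\big)$ to $m_uX+m_vY$.

To attain all these bounds together, give $(U_i,V_i)$ the values $(1,\omega-2)$ if $p_im_u\geq q_im_v$, and the values $(1-\omega,-2)$ otherwise. This respects the edges at $u$ and $v$. The indices of the first kind form an initial segment, so $(U_j,V_i)$ never has the values $(1,-2)$ when $i\leq j$. Each of the other three pairs of values differs by at most $3-\omega$. The assignment is therefore a potential on $H_S$ when $\omega=2$, and extends to a potential on $H_S'$ when $\omega=1$.
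\end{proof}
Let $D$ be the set of integer pairs $(d_u,d_v)\in[40k^3,80k^3]^2$, and let $D^+$ be the set of those in $[20k^3,160k^3]^2$. Put $\varepsilon_k\coloneqq(10k)^{-4}$. The next lemma, which follows the method of Refs. \cite{Rothvoss,FRT}, says that small programmes compute few essentially different functions on $D$, even though their coefficients are unrestricted.
\begin{lemma}\label{lemma: Counting}
Let $k\geq2$ and $r\leq k$. There is a set of $k^{O((r+4)^2)}$ functions on $D$ with the following property. If a reduced programme has size at most $r$ and its value lies in $[-1,4]$ throughout $D^+$, then its value on $D$ is uniformly within $\varepsilon_k$ of one of these functions.
\end{lemma}
\begin{proof}
Identify a pair of degrees with the vector $\theta=(1,m_u,m_v)$, and write $\mathbf{g}=(g_0,g_1,g_2)$. For each $\phi\in D$ choose an optimal solution $\mathbf{x}_\phi$, and let $\mathbf{g}_\phi\coloneqq\mathbf{g}(\mathbf{x}_\phi)$. For $\theta\in D^+$ we have
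\begin{align}
(\theta-\phi)\cdot\mathbf{g}_\phi\leq\val(\theta)-\val(\phi)\leq5.\nonumber
\end{align}
Replacing one degree by $20k^3$ or by $160k^3$ moves its reciprocal up or down by at least $1/(160k^3)$. So the last two entries of $\mathbf{g}_\phi$ are at most $M\coloneqq800k^3$ in absolute value. Since $\phi\cdot\mathbf{g}_\phi=\val(\phi)$, the first is at most $44$ in absolute value. It follows that $\val(\theta)-\theta\cdot\mathbf{g}_\phi\leq88\leq M$ for all $\theta,\phi\in D$.

Let $\mathbf{s}_\phi\geq0$ be the vector of slacks of the inequalities at $\mathbf{x}_\phi$. By linear programming duality, for each $\theta\in D$ there is a vector $\mathbf{y}_\theta\geq0$ such that
\begin{align}\label{equation: Slack}
\val(\theta)-\theta\cdot\mathbf{g}_\phi=\mathbf{y}_\theta\cdot\mathbf{s}_\phi\qquad\text{for all }\phi\in D.
\end{align}
If a coordinate vanishes in every $\mathbf{s}_\phi$, set it to zero in every $\mathbf{y}_\theta$. Rescale each other coordinate of the $\mathbf{s}_\phi$ to have maximum $1$ over $\phi$, and rescale the $\mathbf{y}_\theta$ inversely. After padding with zeros, we have $\mathbf{s}_\phi\in[0,1]^r$ and $\mathbf{y}_\theta\in[0,M]^r$. Equation \ref{equation: Slack} now says that $\mathbf{a}_\theta\cdot\mathbf{w}_\phi=0$, where
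\begin{align}
\mathbf{a}_\theta\coloneqq(\theta,\mathbf{y}_\theta,-\val(\theta))\in[-M,M]^{r+4}, && \mathbf{w}_\phi\coloneqq(\mathbf{g}_\phi,\mathbf{s}_\phi,1)\in\mathcal{W}\coloneqq[-M,M]^3\times[0,1]^r\times\set{1}.\nonumber
\end{align}

Among the $\mathbf{a}_\theta$, choose a basis $(\mathbf{a}_i)$ of their span whose parallelepiped has maximal volume. By Cramer's rule, every $\mathbf{a}_\theta$ is a combination of these at most $r+4$ vectors with coefficients in $[-1,1]$. Put $\tau\coloneqq\varepsilon_k/(2(r+4))$, and obtain $\tilde{\mathbf{a}}_i$ by rounding the entries of $\mathbf{a}_i$ to the nearest multiples of $\tau/((r+4)M)$. Then $|(\tilde{\mathbf{a}}_i-\mathbf{a}_i)\cdot\mathbf{w}|\leq\tau$ for all $\mathbf{w}\in\mathcal{W}$. Define
\begin{align}
f(\theta)\coloneqq\max\big\{\theta\cdot\mathbf{z}:\ \mathbf{w}=(\mathbf{z},\mathbf{s},1)\in\mathcal{W}\text{ and }|\tilde{\mathbf{a}}_i\cdot\mathbf{w}|\leq\tau\text{ for all }i\big\}.\nonumber
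\end{align}
The point $\mathbf{w}_\theta$ is feasible here, so $f(\theta)\geq\val(\theta)$. Conversely, a feasible $\mathbf{w}$ satisfies $|\mathbf{a}_i\cdot\mathbf{w}|\leq2\tau$ for all $i$, and hence $\mathbf{a}_\theta\cdot\mathbf{w}\leq\varepsilon_k$. As $\mathbf{y}_\theta\cdot\mathbf{s}\geq0$, this gives $f(\theta)\leq\val(\theta)+\varepsilon_k$. Finally, $f$ is determined by at most $(r+4)^2$ rounded entries, each of which has $k^{O(1)}$ possible values.
\end{proof}
\begin{theorem}\label{theorem: Lower}
There is a constant $c>0$ such that the following holds whenever $h=n^{1/3}\land\varepsilon^{-1/4}$ is sufficiently large. There are a bipartite core and a core of girth $5$, both of breadth at most $n$ and with $R$ connected, for which every reduced programme of error at most $\varepsilon$ has size at least $ch/\sqrt{\log h}$. This remains true if the error bound is required only for degrees $d_u,d_v\leq n$.
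\end{theorem}
\begin{proof}
Let $k\coloneqq\lfloor h/10\rfloor$, so that $160k^3\leq n$ and $\varepsilon\leq\varepsilon_k$. Consider the $2^{|F_k|-2}$ sets $S\subseteq F_k$ that contain the pairs of largest and smallest ratio. Fix one of the two constructions $H_S$ and $H_S'$, and write $W_S$ for the function in equation \ref{equation: Example}.

We first show that distinct sets $S,S'$ give functions that are far apart on $D$. Let
\begin{align}
\Phi(z)\coloneqq\sum_{(p,q)\in S}(pz)\land q-\sum_{(p,q)\in S'}(pz)\land q.\nonumber
\end{align}
Choose $(p_0,q_0)$ in exactly one of the two sets. Among the ratios $q/p$ with $(p,q)\in F_k$, let $z_-$ and $z_+$ be the immediate neighbours of $z_0=q_0/p_0$. Each differs from $z_0$ by at least $1/(4k^2)$. The function $\Phi$ is affine on $[z_-,z_0]$ and on $[z_0,z_+]$, and the two slopes differ by $p_0\geq k$. It therefore changes by at least $1/(8k)$ over one of these intervals, so $|\Phi(q/p)|\geq1/(16k)$ for some $(p,q)\in F_k$. At the point $(d_u,d_v)=(40k^2p,40k^2q)\in D$, proposition \ref{proposition: Example} gives
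\begin{align}
|W_S-W_{S'}|=\omega m_v|\Phi(q/p)|\geq\frac{1}{1280k^4}>4\varepsilon_k.\nonumber
\end{align}

Suppose that every $W_S$ is computed to within $\varepsilon$ on $D^+$ by a reduced programme of size at most $r\leq k$. Then each $W_S$ is within $2\varepsilon_k$ on $D$ of one of the functions of lemma \ref{lemma: Counting}, and no function serves two sets. Hence $2^{|F_k|-2}\leq k^{O((r+4)^2)}$, which gives $r=\Omega(k/\sqrt{\log k})$.
\end{proof}
The argument does not single out a set $S$, although for small enough $c$ it shows that almost every choice works.

\section{Linear Programmes of Optimal Size}\label{section: Upper}
In this section we show that theorem \ref{theorem: Lower} is sharp. By lemma \ref{lemma: Core}, a potential matters only through $x(v)\in\set{-1,0,1}$ and the lattice point $(X(x),Y(x))$, so it suffices to find small systems that project onto lattice polygons. We cut the boundary of a polygon into about $h/\sqrt{\log h}$ long arcs, each of which costs two inequalities. Long arcs that are far apart share one auxiliary polytope. To keep this polytope small, we cut each long arc into pieces so short that they have few possible shapes. We then pay a bounded number of inequalities for each piece, although it may have about $\log h$ vertices, and pay for the shapes separately.

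The exact and approximate constructions differ only in how shapes are counted, so we treat them together.
\begin{notation}\label{notation: Chain}
Let $h$ be sufficiently large and let $\nu_1,\nu_2$ be positive integers. Let $\Gamma\subseteq[0,1]^2$ be the graph of a convex piecewise linear function, with slopes in $[-1,1]$ and vertices in $\nu_1^{-1}\Z\times\nu_2^{-1}\Z$. Its edges are its maximal segments.
\begin{enumerate}
\item In the \textit{exact case} we assume $\nu_1\nu_2\leq h^6$, and put $\gamma\coloneqq1/3$ and $\eta\coloneqq0$. In the \textit{approximate case} we assume $\nu_1\nu_2\leq4h^8$, and put $\gamma\coloneqq1/2$ and $\eta\coloneqq h^{-4}$. In both cases $L(\sigma,\delta)\coloneqq h^2\sigma^\gamma\delta^{1-\gamma}$.
\item For an edge $e$ of $\Gamma$ and a point $p\in\R^2$, $\lambda_e(p)$ is the signed vertical height of $p$ above the line of $e$. It is an affine function of $p$.
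\item An \textit{arc} $B$ is a nonempty set of consecutive edges. We write $\delta(B)$ for its horizontal width and $\sigma(B)$ for the difference between its last and first slopes. We always have $\delta(B)\geq1/\nu_1$, and $\sigma(B)\geq1/(\nu_1\nu_2)$ unless $B$ is a single edge.
\item The \textit{corners} of $B$ are its left end $B^1$, its right end $B^2$, and the point $B^3$ where the lines of its first and last edges meet. For a single edge we take $B^3\coloneqq B^1$. Let $\Delta\coloneqq\set{\xi\in\R^3:\xi\geq0,\ \xi_1+\xi_2+\xi_3=1}$ and $B[\xi]\coloneqq\sum_i\xi_iB^i$. The arc lies in the triangle $B[\Delta]$.
\item A family of arcs without common edges has \textit{type} $(\sigma,\delta)$ if their widths lie in $(\delta/2,\delta]$, and each arc has an interval containing its slopes such that these intervals have disjoint interiors and lengths in $(\sigma/2,\sigma]$. A point $p\in\Gamma$ is \textit{close} to a member $B$ of such a family if $\lambda_e(p)<2\sigma\delta$ for some $e\in B$. The family is \textit{separated} if no point of $\Gamma$ is close to two members.
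\end{enumerate}
\end{notation}
By convexity, $\lambda_e$ is nonnegative on $\Gamma$ and does not decrease as we move along $\Gamma$ away from $e$. We shall also use the following two inequalities, in which $B$ and $C$ are arcs:
\begin{subequations}
\begin{align}
\lambda_e(B^3)&\geq\lambda_e(B^1)\land\lambda_e(B^2)\geq0 &&\text{if }e\notin B,\label{equation: Outside}\\
|\lambda_e(B^i)|&\leq\sigma(C)\delta(C) &&\text{if }e\in C,\ B\subseteq C\text{ and }i\in\set{1,2,3}.\label{equation: Inside}
\end{align}
\end{subequations}
For the first, suppose that $e$ is to the left of $B$. Then $B^3$ is reached from $B^1$ by moving to the right along a line of greater slope than $e$. The other case is symmetric. For the second, $B^i$ lies on the line of an edge of $C$, within the horizontal range of $C$, and this line meets the line of $e$ within the same range.

We need three lemmas.
\begin{lemma}\label{lemma: Separation}
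Every family of type $(\sigma,\delta)$ can be partitioned into at most $11$ separated families of that type.
\end{lemma}
\begin{proof}
List the arcs from left to right as $B_1,B_2,\dots$, and let $e\in B_i$. The slopes in $B_{i+j}$ exceed the slope of $e$ by at least $(j-1)\sigma/2$, so $\lambda_e$ increases by at least $(j-1)\sigma\delta/4$ across $B_{i+j}$. Summing over $1\leq j\leq5$ gives more than $2\sigma\delta$. A point close to $B_i$ therefore lies strictly to the left of the right end of $B_{i+5}$, if this arc exists. Likewise it lies strictly to the right of the left end of $B_{i-5}$. It now suffices to sort the arcs by their index modulo $11$.
\end{proof}
The second lemma relies on two classical estimates. B\'ar\'any and Pach \cite{BaranyPach} proved that the convex polygons of area $A>0$ with vertices in $\Z^2$ fall into $\exp(O(A^{1/3}))$ classes under the affine automorphisms of $\Z^2$. Bronshtein \cite{Bronshtein} proved that, for $0<\beta\leq1$, the nonempty compact convex subsets of a fixed bounded planar set have a $\beta$-net of cardinality $\exp(O(\beta^{-1/2}))$ in the Hausdorff metric.
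\begin{lemma}\label{lemma: Shapes}
There is an absolute constant $C_0>0$ such that for each $t\geq1$ there are a set $\Xi\subseteq\Delta$ and a family $\mathcal{S}$ of subsets of $\Xi$, both of cardinality at most $\exp(C_0t)$, with the following property. Every arc $B$ with $L(\sigma(B),\delta(B))\leq t$ can be assigned a \textit{shape} $S\in\mathcal{S}$ such that
\begin{enumerate}
\item every vertex of $B$ lies in $\conv B[S]$, and
\item $\lambda_e(B[\xi])\geq-\eta$ for all $e\in B$ and $\xi\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Single edges are given the shape $\set{(1,0,0),(0,1,0)}$, which we add to the family at the end. For any other arc, the three corners are affinely independent.

In the exact case, let $S$ be the set of barycentric coordinates of the vertices of $B$ with respect to its corners. Both properties are immediate, and we must count the sets that arise. By inequality \ref{equation: Inside}, $\conv B$ has area at most $\sigma(B)\delta(B)^2$. Stretching the axes by $\nu_1$ and $\nu_2$ turns it into a polygon with vertices in $\Z^2$ and area at most $h^6\sigma(B)\delta(B)^2\leq t^3$. This area is a multiple of $1/2$, so the polygon belongs to one of $\exp(O(t))$ classes by the theorem of B\'ar\'any and Pach. Triangulating shows that it has at most $2t^3+2$ vertices. Barycentric coordinates are affine invariants, so $S$ is determined by a representative of the class and the directed side that corresponds to the chord $B^1B^2$. There are thus $\exp(O(t))$ sets $S$, and their union $\Xi$ has $\exp(O(t))$ points.

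In the approximate case, give $\Delta$ the $\ell_1$ metric and put $\beta\coloneqq1/(3t^2)$. Let $\Xi$ be the vertex set of a subdivision of $\Delta$ into $O(t^4)$ triangles of diameter at most $\beta$. By Bronshtein's theorem, the compact convex subsets of $\Delta$ have a $\beta$-net with $\exp(O(t))$ members. For each member $Z'$, put into $\mathcal{S}$ the set of points of $\Xi$ within $2\beta$ of $Z'$. Given $B$, define $Z\subseteq\Delta$ by $B[Z]=\conv B$, choose $Z'$ within $\beta$ of $Z$, and let $S$ be the corresponding set. Each point of $Z$ lies in a small triangle whose vertices belong to $S$, which proves the first property. Each $\xi\in S$ is within $3\beta=t^{-2}$ of $Z$, and $\lambda_e\geq0$ on $B[Z]$. So inequality \ref{equation: Inside} gives $\lambda_e(B[\xi])\geq-t^{-2}\sigma(B)\delta(B)\geq-h^{-4}$ for $e\in B$.
\end{proof}
From now on we fix $t\coloneqq(\log h)/(4C_0)$, so that $|\Xi|,|\mathcal{S}|\leq h^{1/4}$.
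\begin{lemma}\label{lemma: Universal}
For all $\sigma,\delta>0$ there is a nonempty polytope $K(\sigma,\delta)$, described by a system of size
\begin{align}
O\left(L(\sigma,\delta)/t+h^{1/2}\log^2h\right),\nonumber
\end{align}
with the following property. For every arc $C$ with $\sigma(C)\leq\sigma$ and $\delta(C)\leq\delta$, there is an affine map $\pi_C:K(\sigma,\delta)\rightarrow\R^2$ whose image contains all vertices of $C$ and which satisfies
\begin{align}\label{equation: Universal}
-\eta\leq\lambda_e(\pi_C(\mathbf{w}))\leq2\sigma\delta\qquad\text{for all }e\in C\text{ and }\mathbf{w}\in K(\sigma,\delta).
\end{align}
\end{lemma}
\begin{proof}
\textit{Cutting into pieces.} Let $\mu\coloneqq\lceil L(\sigma,\delta)/t\rceil$. Divide the horizontal range of $C$ into $\mu$ equal parts, and do the same with its range of slopes. For each of the $\mu-1$ horizontal division points, choose an edge over that point and cut $C$ at both ends of this edge. Also cut between consecutive edges whose slopes belong to different parts. This leaves fewer than $3\mu$ arcs, which we call \textit{pieces}. A piece $B$ is either a single edge or satisfies $\sigma(B)\leq\sigma/\mu$ and $\delta(B)\leq\delta/\mu$. Since $L$ is homogeneous of degree one, every piece has a shape by lemma \ref{lemma: Shapes}.

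\textit{Grouping the pieces.} The single edges form one group. Sort the other pieces according to the least powers of two $\sigma'\geq\sigma(B)$ and $\delta'\geq\delta(B)$. The lower bounds in notation \ref{notation: Chain} show that $O(\log^2h)$ families arise, and each has the corresponding type $(\sigma',\delta')$. Split these into separated families by lemma \ref{lemma: Separation}, and then split them by shape. The total number of groups is at most an integer $M=O(h^{1/4}\log^2h)$ that does not depend on $C$.

If $B$ and $\tilde B$ belong to the same group, other than the group of single edges, then
\begin{align}\label{equation: Domination}
\lambda_e(\tilde B^i)\geq\lambda_e(B^i)\qquad\text{for all }e\in B\text{ and }i\in\set{1,2,3}.
\end{align}
This is trivial if $\tilde B=B$. Otherwise the ends of $\tilde B$ are close to $\tilde B$, and hence not to $B$. The left-hand side is then at least $2\sigma'\delta'$ by inequality \ref{equation: Outside}, while the right-hand side is at most $\sigma'\delta'$ by inequality \ref{equation: Inside}.

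Now enter the pieces into a table with $2M$ rows and $\ell\coloneqq\lceil3\mu/M\rceil$ columns, so that each row contains pieces from only one group. There is enough room: a group of $g$ pieces needs $\lceil g/\ell\rceil$ rows, and these numbers sum to at most $3\mu/\ell+M\leq2M$. Complete each partly filled row by repeating one of its entries, and fill each empty row by copying a complete one. Let $B_{jk}$ be the entry in row $j$ and column $k$, and let $S_j$ be the common shape of the entries in row $j$.

\textit{The polytope.} Take variables $z_{jki}$ and $y_{j\xi}$, where $j$ is a row, $k$ is a column, $i\in\set{1,2,3}$ and $\xi\in\Xi$. Define $K(\sigma,\delta)$ by
\begin{align}\label{equation: K}
z_{jki}\geq0, && y_{j\xi}\geq0, && \sum_{j,\xi}y_{j\xi}=1, && \sum_kz_{jki}=\sum_\xi\xi_i\,y_{j\xi}\quad\text{for all }j,i.
\end{align}
This system does not depend on $C$. It is feasible, and it implies $\sum_{j,k,i}z_{jki}=1$, so it defines a nonempty polytope. Its size is $6M\ell+2M|\Xi|\leq18\mu+6M+2M|\Xi|$, as required. Put
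\begin{align}
\pi_C(z,y)\coloneqq\sum_{j,k,i}z_{jki}B_{jk}^i+\Big(\sum_j\sum_{\xi\notin S_j}y_{j\xi}\Big)\,(0,\sigma\delta).
\end{align}
A vertex of $B_{jk}$ is a convex combination $\sum_{\xi\in S_j}\alpha_\xi B_{jk}[\xi]$. It is the image of the point with $y_{j\xi}=\alpha_\xi$ for $\xi\in S_j$, with $z_{jki}=\sum_\xi\alpha_\xi\xi_i$ for $i\in\set{1,2,3}$, and with all other variables zero. Hence the image of $\pi_C$ contains every vertex of $C$.

\textit{The two bounds.} For $e\in C$ we have
\begin{align}
\lambda_e(\pi_C(z,y))=\sum_j\Big[\sum_{k,i}z_{jki}\,\lambda_e(B_{jk}^i)+\sigma\delta\sum_{\xi\notin S_j}y_{j\xi}\Big].\nonumber
\end{align}
This is at most $2\sigma\delta$ by inequality \ref{equation: Inside}. For the lower bound, let $B$ be the piece that contains $e$. If $B$ is a single edge, or if $B$ does not occur in row $j$, then every term in the $j$th bracket is nonnegative by inequality \ref{equation: Outside}. Otherwise inequality \ref{equation: Domination} and the last constraint of \ref{equation: K} give
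\begin{align}
\sum_{k,i}z_{jki}\,\lambda_e(B_{jk}^i)\geq\sum_i\lambda_e(B^i)\sum_kz_{jki}=\sum_\xi y_{j\xi}\,\lambda_e(B[\xi]).\nonumber
\end{align}
Here $\lambda_e(B[\xi])\geq-\eta$ if $\xi\in S_j$, and $\lambda_e(B[\xi])\geq-\sigma\delta$ for every $\xi$ by inequality \ref{equation: Inside}. So in all cases the $j$th bracket is at least $-\eta\sum_\xi y_{j\xi}$. Summing over $j$ completes the proof.
\end{proof}
\begin{theorem}\label{theorem: Polygon}
Let $h\geq2$ and let $P\subseteq[0,1]^2$ be a convex polygon.
\begin{enumerate}
\item If the vertices of $P$ lie in $\nu_1^{-1}\Z\times\nu_2^{-1}\Z$, where $\nu_1,\nu_2$ are positive integers with $\nu_1\nu_2\leq h^6$, then $\xc(P)=O(h/\sqrt{\log h})$.
\item Without any assumption on the vertices, there is a polygon $P'$ such that $P\subseteq P'\subseteq P+[-2h^{-4},2h^{-4}]^2$ and $\xc(P')=O(h/\sqrt{\log h})$.
\end{enumerate}
\end{theorem}
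\begin{proof}
For the second part, take $\nu_1=\nu_2=\lceil h^4\rceil$ and replace $P$ by the convex hull of the grid cells in $[0,1]^2$ that meet it. The new polygon lies in $P+[-h^{-4},h^{-4}]^2$, and $\nu_1\nu_2\leq4h^8$. In both parts we may now assume that $h$ is large and that $P$ is two-dimensional, since otherwise $P$ has a bounded number of vertices.

Sort the edges of $P$ by which of the four coordinate directions is nearest to their outward normal. This writes $P$ as the convex hull of at most four chains. After a symmetry of the square, each is a chain $\Gamma$ as in notation \ref{notation: Chain}, in the exact case for the first part and in the approximate case for the second. By inequality \ref{equation: Balas}, it suffices to find a polygon $T$ with
\begin{align}\label{equation: Goal}
\conv\Gamma\subseteq T\subseteq\conv\Gamma+\big(\set{0}\times[-\eta,0]\big), && \xc(T)=O(h/\sqrt t).
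\end{align}

\textit{The long arcs.} Let $N\coloneqq\lceil h/\sqrt t\rceil$, $\sigma_j\coloneqq2^{-j}/N$ and $\delta_j\coloneqq2^{j/4}/N$. Cover $[-1,1]$ by $2N+1$ disjoint half-open intervals of length $\sigma_0$; these have level $0$. The \textit{load} of an interval is the total width of the edges whose slopes lie in it. Whenever an interval of level $j$ has load greater than $\delta_j$, replace it by its two halves, which have level $j+1$. The loads at any one level sum to at most $1$. Hence fewer than $2^{-j/4}N$ intervals of level $j$ are halved, and the process ends with $O(N)$ intervals, all of level $O(\log h)$.

The edges with slopes in a final interval of positive load form an arc $C$, and these arcs partition the edges of $\Gamma$. Sort them by their level $j$ and by the integer $i\geq0$ for which $2^{-i-1}\delta_j<\delta(C)\leq2^{-i}\delta_j$. Since $\delta(C)\geq1/\nu_1$, we obtain $O(\log^2h)$ families, of types $(\sigma_j,2^{-i}\delta_j)$. Split each into at most $11$ separated families by lemma \ref{lemma: Separation}.

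\textit{The system.} The variables are a point $p\in\R^2$ and, for each of these separated families $\mathcal{F}$, a point $\mathbf{w}_{\mathcal{F}}\in K(\sigma,\delta)$, where $(\sigma,\delta)$ is the type of $\mathcal{F}$. Three inequalities require $p$ to lie in the horizontal range of $\Gamma$, and on or below the chord joining its ends. For each $\mathcal{F}$ and each $C\in\mathcal{F}$ we add the two inequalities
\begin{align}\label{equation: Link}
\lambda_e(p)\geq\lambda_e(\pi_C(\mathbf{w}_{\mathcal{F}})),\qquad e\text{ the first or last edge of }C.
\end{align}
Let $T$ be the set of points $p$ that occur in solutions.

For fixed points $p$ and $p'$, the difference $\lambda_e(p)-\lambda_e(p')$ is an affine function of the slope of $e$. Any solution therefore satisfies inequality \ref{equation: Link} for every $e\in C$. By lemma \ref{lemma: Universal}, it has $\lambda_e(p)\geq-\eta$ for every edge $e$ of $\Gamma$. This proves the second inclusion in \ref{equation: Goal}, and shows that the system defines a polytope.

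For the first inclusion, let $p$ be a vertex of $\Gamma$ and consider one family $\mathcal{F}$, of type $(\sigma,\delta)$. If $p$ is not close to $C\in\mathcal{F}$, then $\lambda_e(p)\geq2\sigma\delta$ for all $e\in C$, so inequality \ref{equation: Link} holds for every choice of $\mathbf{w}_{\mathcal{F}}$ by the upper bound in \ref{equation: Universal}. There is at most one $C\in\mathcal{F}$ to which $p$ is close. If there is one, choose $\mathbf{w}_{\mathcal{F}}$ so that $\pi_C(\mathbf{w}_{\mathcal{F}})$ equals $p$ when $p$ is a vertex of $C$, and otherwise equals the end of $C$ on the side of $p$. Inequality \ref{equation: Link} then holds because $\lambda_e$ does not decrease away from $e$. Thus $T$ contains every vertex of $\Gamma$, and hence contains $\conv\Gamma$.

\textit{The size.} For both values of $\gamma$ we have
\begin{align}
L(\sigma_j,2^{-i}\delta_j)=\frac{h^2}{N}\,2^{-\gamma j+(1-\gamma)(j/4-i)}\leq\frac{h^2}{N}\,2^{-j/6-i/2}.\nonumber
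\end{align}
The sum of these quantities over all $i,j\geq0$ is $O(h^2/N)$. By lemma \ref{lemma: Universal}, the whole system has size
\begin{align}
O\left(N+\frac{h^2}{Nt}+h^{1/2}\log^4h\right)=O\left(\frac{h}{\sqrt t}\right),\nonumber
\end{align}
which completes the proof of \ref{equation: Goal}.
\end{proof}
We can now return to the curvature and prove equation \ref{equation: Main}.
\begin{theorem}\label{theorem: Main}
Let $n\geq1$ and $\varepsilon\geq0$, and suppose that $h=n^{1/3}\land\varepsilon^{-1/4}$ is sufficiently large. Then $\Lambda(n,\varepsilon)=\Theta(h/\sqrt{\log h})$. In particular $\Lambda(n,0)=\Theta(n^{1/3}/\sqrt{\log n})$.
\end{theorem}
\begin{proof}
The lower bound is theorem \ref{theorem: Lower}. For the upper bound, let $H$ be a core of breadth at most $n$. For $\alpha\in\set{-1,0,1}$ define the nonempty polygon
\begin{align}
P_\alpha\coloneqq\conv\left\{\left(\frac{X(x)}{2c_u},\frac{Y(x)}{2c_v}\right):x\text{ is a potential on }H\text{ with }x(v)=\alpha\right\}\subseteq[0,1]^2.\nonumber
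\end{align}
By lemma \ref{lemma: Core}, $W_H(d_u,d_v)$ is the maximum of
\begin{align}\label{equation: Objective}
2-\alpha-2c_um_u\,p_1-2c_vm_v\,p_2
\end{align}
over the points $(\alpha,p_1,p_2)$ in the convex hull of the three sets $\set{\alpha}\times P_\alpha$. This hull depends only on $H$. By inequality \ref{equation: Balas}, we obtain an exact reduced programme of size at most $3+\sum_\alpha\xc(P_\alpha)$.

If $h=n^{1/3}$, apply the first part of theorem \ref{theorem: Polygon} with $\nu_1=2c_u$, $\nu_2=2c_v$ and $2h$ in place of $h$. This is allowed because $4c_uc_v\leq(2h)^6$. If $h=\varepsilon^{-1/4}$, apply the second part with $2h$ in place of $h$, and use the resulting polygons $P_\alpha'$ instead of the $P_\alpha$. Each contains $P_\alpha$ and lies within $\varepsilon/8$ of it in both coordinates. Since $c_um_u\leq1$ and $c_vm_v\leq1$, the maximum of \ref{equation: Objective} changes by at most $\varepsilon/2$.
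\end{proof}
The two bounds also settle the corresponding questions for polygons.
\begin{corollary}
The following hold as $n,k\rightarrow\infty$ and $\varepsilon\rightarrow0$.
\begin{enumerate}
\item The largest extension complexity of a convex polygon with vertices in $\set{0,\dots,n}^2$ is $\Theta(n^{1/3}/\sqrt{\log n})$.
\item The largest extension complexity of a convex polygon with vertices in $\set{1,\dots,2k}\times\set{1,\dots,4k^2}$ is $\Theta(\sqrt{k/\log k})$.
\item The least $r$ such that every convex polygon $P\subseteq[0,1]^2$ admits a polygon $P'$ with $P\subseteq P'\subseteq P+[-\varepsilon,\varepsilon]^2$ and $\xc(P')\leq r$ is $\Theta(\varepsilon^{-1/4}/\sqrt{\log(1/\varepsilon)})$.
\end{enumerate}
\end{corollary}
\begin{proof}
All three upper bounds follow from theorem \ref{theorem: Polygon}, after rescaling the axes in the first two cases. The lower bound in the second statement is theorem 8 of Ref. \cite{FRT}. If $r$ denotes the quantity in the first or the third statement, the proof of theorem \ref{theorem: Main} gives, respectively, $\Lambda(\lfloor n/2\rfloor,0)\leq3r+3$ or $\Lambda(n',4\varepsilon)\leq3r+3$ for every $n'$. The remaining lower bounds now follow from theorem \ref{theorem: Lower}.
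\end{proof}

\end{document}
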